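# On the Approximation Error of Value Function Propagation for Decentralized Markov Decision Processes with Temporal Constraints

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Value Function Propagation (VFP) plans for a team of agents by passing compressed functions of time along a precedence graph. Marecki and Tambe stated a bound on the error of one compressed iteration relative to the same iteration computed exactly. We show that this bound can fail when paths split and merge, and we give a different compression that has a stronger guarantee on every acyclic graph.

Let $D$ be the depth of the graph, $N$ the largest number of paths from the sources to one method, and $R$ the total reward. Suppose that time is discrete and that opportunity costs are split by fixed weights summing to one. Then error $\epsilon R$ is achieved with $O(D\log(2N)/\epsilon)$ segments per probability function and $O(D/\epsilon)$ per stored value function. Both counts are worst-case optimal as numbers of levels for deterministic roundings chosen independently of durations and rewards. With high probability, randomized rounding replaces $D$ by $\sqrt D$ in the first count, up to a logarithmic factor. For the two remaining splitting heuristics of VFP, polynomially many segments approximate each value $V$ within $\epsilon(V+R)/2$.

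**Categories and Subject Descriptors:** I.2.11 [Artificial Intelligence]: Distributed Artificial Intelligence

**General Terms:** Algorithms, Theory

**Keywords:** Decentralized Markov Decision Process, Temporal Constraints, Error Bounds, Randomized Rounding

## 1. INTRODUCTION

Agents that cannot communicate must decide when to act without knowing whether their teammates have finished. Decentralized Markov Decision Processes capture such decisions, but solving them optimally is NEXP-complete [2]. For missions with precedence constraints and time windows, Beynier and Mouaddib [3] therefore proposed an iterative heuristic, OC-DEC-MDP. Marecki and Tambe [9] accelerated it with Value Function Propagation (VFP), which stores each function of time as a few linear segments.

The main theorem of [9] bounds the error caused by this compression. If each probability function is approximated within $\epsilon_P$, and each value function within $\epsilon_V$, the stated bound is

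$$|C_\prec|\Big(\epsilon_V+\big((1+\epsilon_P)^{|C_\prec|}-1\big)R\Big),\tag{1}$$

where $C_\prec$ is the set of precedence constraints and $R$ is the total reward. This bound has two shortcomings. It grows at least quadratically in $|C_\prec|$, and it overlooks that a single error can reach a method along exponentially many paths. Later guarantees for compressed completion times [4, 11] concern trees, where the second problem does not arise.

We address both shortcomings by controlling the *relative* error of the probability that a method is *unfinished*. Let $D$ be the depth of the graph and $N$ the largest number of paths from the sources to one method. Our results are as follows.

- For splits by fixed weights summing to one, $K$ segments per function give error $O(D\log(2N)R/K)$ (Theorem 1). Up to a constant, this never exceeds (1) for uniform rounding with $K$ levels. On the $n\times n$ meshes of [9] it is $O(n^2\log n\cdot R/K)$, whereas (1) is at least of order $n^6R/K$.
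- For the same splits, randomized rounding reduces the factor $D$ for probability functions to about $\sqrt D$, with high probability (Theorem 2).
- For the other two splitting heuristics of [9], polynomially many segments approximate each value $V$ within $\epsilon(V+R)/2$ (Theorem 3).
- On a family of two-agent graphs, Theorem 1 is optimal up to constants among deterministic roundings and pointwise tolerances that are chosen independently of durations and rewards (Theorem 4).

As in [9], time is discrete and the error is measured against one exact VFP iteration. That iteration ignores dependencies between enabling methods, so our bounds, like (1), do not compare its output with the true expected reward.

## 2. MOTIVATING EXAMPLE

Two rescue teams search a building with 22 floors. On floor $n$ they execute methods $a_n$ and $b_n$, and both must finish before either $a_{n+1}$ or $b_{n+1}$ can start. We call such a graph a *ladder*. Every method takes one time unit, except that each first-floor method overruns the deadline $\Delta=22$ with probability $10^{-6}$. The only reward is 1, for completing $a_{22}$. Its opportunity cost is divided equally between $a_{21}$ and $b_{21}$.

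VFP multiplies the completion probabilities of enabling methods, so the probability is squared on every floor. Under the earliest starting time policy, exact VFP assigns to $a_{21}$ the opportunity cost

$$\tfrac12\,(1-10^{-6})^{2^{20}}<0.18 .$$

An approximation with tolerance $\epsilon_P=10^{-6}$ may ignore the two overruns. Even if every other operation is exact, it then returns $1/2$, an error above $0.32$. Yet $|C_\prec|=84$, $\epsilon_V=0$ and $R=1$, so (1) is below $0.0071$.

Hence (1) does not hold in general. The example also suggests the remedy, which is to store probabilities close to 1 more precisely than the others.

## 3. MODEL DESCRIPTION

We use the model of [9]. Time ranges over $\{0,\dots,\Delta\}$. The methods form an acyclic graph $(M,C_\prec)$, and each agent executes a chain of them. Method $i$ has a reward $r_i\ge0$, a duration distribution $p_i$, and disjoint time windows. We assume $R=\sum_i r_i>0$. If $t$ lies in a window of $i$, then $\tau_i(t)$ denotes the end of that window.

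Write $In(j)$ and $Out(j)$ for the direct predecessors and successors of $j$. The *layer* $l(j)$ is the number of methods on a longest path ending at $j$, and $D=\max_j l(j)$. Define

$$N_j=1\ \text{ for a source},\qquad N_j=\sum_{k\in In(j)}N_k\ \text{ otherwise},\qquad N=\max_jN_j .$$

Thus $N_j$ counts the paths from the sources to $j$, and $N\le\min\{2^{|M|-1},2^{|C_\prec|},|M|^D\}$.

A policy gives each method a set of disjoint waiting intervals. Let $z_j(t)$ be the left end of the waiting interval of $j$ that contains $t$, and let $z_j(t)=t$ if there is none. We use only that $z_j$ is nondecreasing. Throughout, $0<\epsilon\le1$.

## 4. SOLUTION TECHNIQUES

### 4.1 Exact Propagation

Given a policy, VFP propagates *probability functions* from the sources to the sinks:

$$P_j(t)=\sum_{x=0}^{t}p_j(x)\prod_{k\in In(j)}P_k\big(z_j(t-x)\big).\tag{2}$$

It then propagates *opportunity cost functions* $V_i$ in the opposite direction:

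$$h_i(t)=r_i+\sum_{j\in Out(i)}\ \max_{s\ge t}\ g_{ji}(s)V_j(s),\tag{3}$$

$$V_i(t)=\sum_{x=0}^{\tau_i(t)-t}p_i(x)\,h_i(t+x),\tag{4}$$

with $V_i(t)=0$ outside the windows of $i$. Each $P_j$ is nondecreasing and each $h_i$ is nonincreasing. The next policy is read from $v_i(t)=V_i(t)\prod_kP_k(t)$, where $k$ ranges over the members of $In(i)$ that belong to other agents.

The share $g_{ji}$ depends on the splitting heuristic. Put $Q_{ji}=\prod_{k\in In(j)\setminus\{i\}}P_k$. A *weighted split* has

$$g_{ji}=w_{ji}Q_{ji},\qquad w_{ji}\ge0,\qquad \sum_{i\in In(j)}w_{ji}=1,$$

where the weights are constants. This covers the heuristics $H_{(1,0)}$ and $H_{(1/2,1/2)}$ of [9]. We assume a weighted split everywhere except in Section 6, which treats the other two heuristics.

Define

$$B_i=r_i+\sum_{j\in Out(i)}w_{ji}B_j.\tag{5}$$

Both $h_i$ and $V_i$ take values in $[0,B_i]$, so methods with $B_i=0$ can be skipped in (3) and (4). Unrolling (5) gives $B_i=\sum_jW_{ij}r_j$, where $W_{ij}$ is the sum, over paths from $i$ to $j$, of the product of the weights on the path. We have $W_{ii}=1$ and $W_{ij}=\sum_{k\in In(j)}w_{jk}W_{ik}$ for $j\ne i$. By induction $W_{ij}\le1$, and therefore $B_i\le R$.

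### 4.2 Approximate Propagation

An *approximate run* evaluates the right side of (2) on the functions it has already stored. It obtains a function $P_j^\circ$ and stores an approximation $\tilde P_j$ of it with values in $[0,1]$. Likewise, it obtains $h_i^\circ$ from (3) and stores an approximation $\tilde h_i$, which we call the *stored value function*. From these it derives $\tilde V_i$ and $\tilde v_i$. The *error* of the run is $\max_{i,t}|\tilde V_i(t)-V_i(t)|$.

The argument for (1) charges a factor $1+\epsilon_P$ for each edge. An edge, however, transmits all the error accumulated at its tail. On a ladder with $n$ floors, the example of Section 2 has error

$$\tfrac12\big(1-(1-\epsilon_P)^{2^{n-2}}\big).$$

A uniform tolerance must therefore be exponentially small in the depth, and we need a different kind of tolerance.

## 5. LOGARITHMIC VALUE FUNCTION PROPAGATION

For $\kappa>0$ and $a,b\in[0,1]$, let

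$$\ell_\kappa(a)=\ln(1-a+\kappa),\qquad d_\kappa(a,b)=|\ell_\kappa(a)-\ell_\kappa(b)|.$$

We measure the error of $P_j$ in the metric $d_{\kappa_j}$, where $\kappa_j=N_j/N$. These offsets satisfy

$$1/N\le\kappa_j\le1,\qquad \sum_{k\in In(j)}\kappa_k\le\kappa_j.\tag{6}$$

Consider variables $x_v\in[0,1]$, each with an offset $\kappa_v>0$. A variable standing for $P_k(s)$ has offset $\kappa_k$. A *$\kappa$-mixture* is a polynomial

$$F(x)=\sum_\alpha c_\alpha\prod_vx_v^{\alpha_v},\qquad c_\alpha\ge0,\quad\sum_\alpha c_\alpha\le1,$$

in which every monomial satisfies $\sum_v\alpha_v\kappa_v\le\kappa$.

The product of a $\kappa$-mixture and a $\kappa'$-mixture is a $(\kappa+\kappa')$-mixture. A *subconvex combination* of $\kappa$-mixtures, that is, one with nonnegative coefficients of sum at most 1, is a $\kappa$-mixture. By (6), the right side of (2) is a $\kappa_j$-mixture.

The following lemma shows that mixtures do not amplify errors in our metrics, whatever their degree.

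**Lemma 1.** *Let $F$ be a $\kappa$-mixture with $0<\kappa\le1$. Let $x(s)$, $0\le s\le1$, be a curve in the unit cube with $\ell_{\kappa_v}(x_v(s))=\theta_v+s\xi_v$ and $|\xi_v|\le\eta$ for all $v$. Then $\psi(s)=\ell_\kappa(F(x(s)))$ satisfies*

$$|\psi'|\le\eta,\qquad|\psi''|\le5\eta^2 .$$

*In particular, $d_\kappa(F(x),F(y))\le\max_vd_{\kappa_v}(x_v,y_v)$ for all $x,y$ in the unit cube.*

**Proof.** Put $u_v=1-x_v+\kappa_v$. Then $x_v'=-\xi_vu_v$ and $x_v''=-\xi_v^2u_v$.

Take one monomial $m=x_1\cdots x_n$, with repeated factors listed separately. Consider $n$ independent trials, where trial $v$ fails with probability $1-x_v$, and let $Z$ count the failures. Then $\Pr[Z\ge1]=1-m$, and

$$\sum_vu_v\prod_{e\ne v}x_e\le\Pr[Z=1]+\kappa\le1-m+\kappa .$$

Expanding $u_vu_{v'}$ in the same way gives

$$\sum_{v\ne v'}u_vu_{v'}\prod_{e\ne v,v'}x_e\le2\Pr[Z=2]+2\kappa+\kappa^2\le3(1-m+\kappa).$$

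Here the terms with exactly one offset sum to at most $2\kappa$, because $\kappa_v$ is multiplied by twice the probability that exactly one trial other than $v$ fails.

Consequently $|m'|\le\eta(1-m+\kappa)$ and $|m''|\le4\eta^2(1-m+\kappa)$. Let $Y=1-F+\kappa$. Since $\sum_\alpha c_\alpha(1-m_\alpha+\kappa)\le Y$, we get $|Y'|\le\eta Y$ and $|Y''|\le4\eta^2Y$. The two bounds follow from $\psi'=Y'/Y$ and $\psi''=Y''/Y-(Y'/Y)^2$. For the last claim, join $x$ to $y$ by such a curve. ∎

### 5.1 Value Function Propagation Phase

We first show that errors in the probability functions are paid for only once during the backward pass.

**Lemma 2.** *Under a weighted split, suppose that $d_{\kappa_k}(\tilde P_k(t),P_k(t))\le\gamma$ for all $k,t$, and that $|\tilde h_i-h_i^\circ|\le\zeta B_i$ for all $i$. Then, for all $i,t$,*

$$|\tilde V_i(t)-V_i(t)|,\ \ |\tilde v_i(t)-v_i(t)|\ \le\ (2\gamma+D\zeta)B_i .$$

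*If instead $|\tilde h_i-h_i^\circ|\le\epsilon_V$ for all $i$, the bound is $2\gamma B_i+|M|\epsilon_V$.*

**Proof.** Regard the numbers $P_k(s)$ as variables. We claim that $V_i(t)/B_i$ is a maximum of finitely many $(1-\kappa_i)$-mixtures, and we prove this by induction from the sinks.

For $j\in Out(i)$, the monomial $Q_{ji}(s)$ has total offset at most $\kappa_j-\kappa_i$. Since $(\kappa_j-\kappa_i)+(1-\kappa_j)=1-\kappa_i$, the product $Q_{ji}(s)V_j(s)/B_j$ is a maximum of $(1-\kappa_i)$-mixtures. So is its maximum over $s\ge t$. By (5), $h_i(t)/B_i$ is a convex combination of these maxima and the constant 1. Equation (4) then takes a subconvex combination. A subconvex combination of maxima is a maximum of subconvex combinations, which proves the claim.

By (6), both $V_i(t)/B_i$ and $v_i(t)/B_i$ are thus maxima of 1-mixtures. Let $\bar V_i$ and $\bar v_i$ result from an exact backward pass on the functions $\tilde P_k$. Lemma 1 and the inequality $|a-b|\le2d_1(a,b)$ give

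$$|\bar V_i-V_i|,\ |\bar v_i-v_i|\le2\gamma B_i .$$

It remains to bound $e_i=\max_t|\tilde V_i(t)-\bar V_i(t)|$, which also bounds $|\tilde v_i-\bar v_i|$. Equations (3) and (4) give

$$e_i\le\zeta B_i+\sum_{j\in Out(i)}w_{ji}e_j .$$

By (5) and induction, $e_i\le n\zeta B_i$ if a longest path starting at $i$ has $n$ methods. With tolerance $\epsilon_V$, unrolling the corresponding recurrence gives $e_i\le\epsilon_V\sum_jW_{ij}\le|M|\epsilon_V$. ∎

### 5.2 Reading the Policy

Lemma 2 also controls the starting times that an approximate run selects. Its proof remains valid if each maximum in (3) is replaced by evaluation at a prescribed time $s_{ji}(t)\ge t$.

Prescribe the maximizers found by the approximate run, which leaves that run unchanged. Then $\tilde V_i$ is within $(2\gamma+D\zeta)B_i$ both of $V_i$ and of the exact value of the prescribed times. Hence all these choices together lose at most $2(2\gamma+D\zeta)B_i$ in the exact recursion (3)–(4).

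### 5.3 Probability Function Propagation Phase

Fix $\eta>0$ and let $K=1+\lceil\ln(1+N)/\eta\rceil$. Give method $j$ a set of $K$ *levels* in $[0,1]$, including 0 and 1, that are evenly spaced in the coordinate $\ell_{\kappa_j}$. The range of this coordinate has length $\ln(1+1/\kappa_j)\le\ln(1+N)$, so the spacing is at most $\eta$.

*Deterministic rounding* moves $P_j^\circ(t)$ down to the nearest level.

*Randomized rounding* draws, after the policy is fixed, an independent uniform $U_n\in[0,1)$ for each layer $n$. Rescale the coordinate so that the levels sit at $0,1,\dots,K-1$. A value at position $y$ is moved to position $\lfloor y+U_{l(j)}\rfloor$, whose expectation is $y$.

Both roundings are monotone maps. Thus $\tilde P_j$ is a nondecreasing step function with at most $K$ segments.

### 5.4 The Algorithm

An iteration evaluates (2) layer by layer, using one of these two roundings. It then evaluates (3) and (4), rounding each $h_i^\circ$ down to a multiple of $\zeta B_i$. The new waiting intervals are read from the functions $\tilde v_i$ as in VFP.

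### 5.5 Implementation of Function Operations

All functions are stored as lists of steps. Sums and products at most add the numbers of steps. Composition with $z_j$ and maximization over $s\ge t$ do not increase them. A convolution is a sum of shifted copies, truncated at the window ends in (4).

Suppose that each distribution has at most $\sigma$ support points, and that each method has at most $\omega$ windows and waiting intervals. Given the rounding thresholds, an iteration then takes a number of arithmetic operations polynomial in $|M|,\sigma,\omega,K$ and $1/\zeta$, independently of $\Delta$.

We now prove the replacement for (1).

**Theorem 1.** *Consider any acyclic graph, policy and weighted split. Every approximate run in which*

$$d_{\kappa_j}(\tilde P_j(t),P_j^\circ(t))\le\eta\quad\text{and}\quad|\tilde h_j(t)-h_j^\circ(t)|\le\zeta B_j\qquad\text{for all }j,t$$

*satisfies, for all $i,t$,*

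$$|\tilde V_i(t)-V_i(t)|,\ \ |\tilde v_i(t)-v_i(t)|\ \le\ D(2\eta+\zeta)B_i\ \le\ D(2\eta+\zeta)R .$$

*In particular, deterministic rounding achieves error at most $\epsilon R$ with $1+\lceil4D\ln(1+N)/\epsilon\rceil$ segments per probability function and $1+\lceil2D/\epsilon\rceil$ per stored value function. It also ensures $\tilde V_i\le V_i$.*

**Proof.** We show by induction on the layer that $d_{\kappa_j}(\tilde P_j(t),P_j(t))\le l(j)\eta$. The numbers $P_j^\circ(t)$ and $P_j(t)$ are values of the same $\kappa_j$-mixture. By the induction hypothesis and Lemma 1, their distance is at most $(l(j)-1)\eta$. Storing $\tilde P_j$ adds at most $\eta$. Lemma 2 now applies with $\gamma=D\eta$.

For the segment counts, take $\eta=\epsilon/(4D)$ and $\zeta=\epsilon/(2D)$. Finally, (2)–(4) are monotone in their inputs under a weighted split, so rounding down cannot raise any value. ∎

Since $d_{\kappa_j}(a,b)\le N|a-b|$, the same proof gives a valid bound for uniform tolerances under a weighted split, namely

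$$|M|\epsilon_V+2DN\epsilon_PR.$$

Section 4.2 shows that the factor $N$ cannot be dropped from this bound. In the segment count of Theorem 1, only its logarithm appears.

Randomized rounding does better, because the errors of different layers largely cancel.

**Theorem 2.** *Consider any acyclic graph, policy and weighted split, and let $0<\beta<1$. With probability at least $1-\beta$, the algorithm with randomized rounding satisfies $|\tilde V_i(t)-V_i(t)|,\ |\tilde v_i(t)-v_i(t)|\le(2\gamma+D\zeta)B_i$ for all $i,t$ simultaneously, where*

$$\gamma=\eta+\eta\sqrt{2D\ln(4|M|K/\beta)}+\tfrac52D\eta^2 .$$

*In particular, error at most $\epsilon R$ is achieved with that probability using $O(D/\epsilon)$ segments per stored value function and*

$$O\Big(\frac{\log(2N)}{\epsilon}\sqrt{D\log\frac{3|M|}{\epsilon\beta}}\Big)$$

*segments per probability function.*

**Proof.** Fix $j$ and $t$. Let $P^{(n)}$ be the value of $P_j(t)$ obtained by using the stored functions in layers $1,\dots,n$ and evaluating (2) exactly in later layers. Then $P^{(0)}=P_j(t)$ and $P^{(D)}=\tilde P_j(t)$.

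By repeated substitution in (2), $P^{(n)}$ is a fixed $\kappa_j$-mixture $F$ of the stored values in layers at most $n$. No edge joins two methods of the same layer. Hence $P^{(n-1)}$ is the value of $F$ when each $\tilde P_k$ in layer $n$ is replaced by $P_k^\circ$.

Condition on $U_1,\dots,U_{n-1}$, which determine these functions $P_k^\circ$. Rounding layer $n$ shifts the logarithmic coordinates by a vector $\xi$ with $|\xi_v|\le\eta$ and conditional mean zero. Lemma 1 and Taylor's theorem give

$$\ell_{\kappa_j}(P^{(n)})-\ell_{\kappa_j}(P^{(n-1)})=X_n+E_n,\qquad|X_n|\le\eta,\quad|E_n|\le\tfrac52\eta^2,$$

where $X_n=\psi'(0)$. This derivative is linear in $\xi$, with coefficients determined by $U_1,\dots,U_{n-1}$. So the $X_n$ are martingale differences.

Azuma's inequality [1] states that $D$ martingale differences bounded by $\eta$ satisfy $\Pr[|\sum_nX_n|>\eta\sqrt{2Dq}]\le2e^{-q}$. Taking $q=\ln(4|M|K/\beta)$, we find that

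$$d_{\kappa_j}(\tilde P_j(t),P_j(t))\le\gamma-\eta\tag{7}$$

fails with probability at most $\beta/(2|M|K)$.

Because $P_j$ is monotone, time can be partitioned into at most $K$ intervals on each of which $\ell_{\kappa_j}(P_j)$ varies by at most $\eta$. This partition is not random. With probability at least $1-\beta$, inequality (7) holds at both ends of every interval of every method. Since $\tilde P_j$ is also monotone, the distance is then at most $\gamma$ at all times. Lemma 2 gives the first claim.

For the second claim, put $\Gamma=\ln(3|M|/(\epsilon\beta))$, $\zeta=\epsilon/(2D)$ and $\eta=c\epsilon/\sqrt{D\Gamma}$ with $0<c<1$. As $\ln(1+N)\le|M|$, we have $\ln(4|M|K/\beta)=O(\Gamma+\ln(1/c))$. Therefore $\gamma\le\epsilon/4$ for a sufficiently small absolute constant $c$. ∎

## 6. SPLITTING THE OPPORTUNITY COST FUNCTIONS

Two heuristics of [9] are not weighted splits:

- **Heuristic $H_{(1,1)}$** gives every enabling method the full share, $g_{ji}=Q_{ji}$.
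- **Heuristic $\hat H_{(1,1)}$** normalizes the shares at each time, $g_{ji}=Q_{ji}/S_j$ with $S_j=\max\{1,\sum_{k\in In(j)}Q_{jk}\}$.

The first can produce values exponentially larger than $R$, and the second is not monotone in the probabilities. We handle both with a scale that is precise near 0 as well as near 1.

In this section, set $w_{ji}=1$ for the first heuristic and $w_{ji}=|In(j)|$ for the second. Let $\phi_{ji}=g_{ji}/w_{ji}\in[0,1]$, define $B_i$ by (5), and put

$$A=\max\{1,\max_iB_i/R\},\qquad\delta=\frac{\epsilon}{4D^2NA},\qquad\Lambda=\ln\frac1\delta,\qquad\eta=\frac{\epsilon}{16D\Lambda}.$$

At most $|M|^D$ paths join two methods, and each has weight product at most $|M|^D$. Hence $A\le|M|^{2D}$ and $\Lambda=O(D\log(2|M|)+\log(1/\epsilon))$.

We compress each number $x=P_j^\circ(t)$ or $x=h_i^\circ(t)/B_i$ in two steps. First we *shrink* it to $\delta+(1-2\delta)x$. Then we round it down to a grid that spans $[\delta,1-\delta]$ and is evenly spaced in $\ln\ln(1/x)$, with spacing at most $\eta$ and as few levels as possible.

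**Theorem 3.** *For any acyclic graph and policy, under $H_{(1,1)}$ or $\hat H_{(1,1)}$, this compression uses at most $2+32D\Lambda^2/\epsilon$ segments per stored function and satisfies*

$$|\tilde V_i(t)-V_i(t)|\le\tfrac\epsilon2\big(V_i(t)+R\big)\qquad\text{for all }i,t.$$

*In particular, the error is at most $\epsilon R$ whenever the exact opportunity costs are at most $R$.*

**Proof.** The range of $\ln\ln(1/x)$ on $[\delta,1-\delta]$ has length at most $\Lambda+\ln\Lambda\le2\Lambda$. The stored functions are monotone, so the segment count follows. Let bars denote the run that shrinks but does not round.

*Step 1: the effect of shrinking.* Shrinking moves a number by at most $\delta$. So $e_j=\max_t|\bar P_j(t)-P_j(t)|$ satisfies $e_j\le\delta+\sum_{k\in In(j)}e_k$. By induction $e_j\le\delta\,l(j)N_j$, and hence

$$E_j:=\sum_{k\in In(j)}e_k\le\delta(D-1)N .$$

We claim that $|\bar\phi_{ji}-\phi_{ji}|\le E_j$. For $H_{(1,1)}$ this holds because all factors lie in $[0,1]$. For $\hat H_{(1,1)}$, let $n=|In(j)|$. Then $|\bar S_j-S_j|\le(n-1)E_j$, and since $S_j,\bar S_j\ge1$,

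$$|\bar g_{ji}-g_{ji}|\le|\bar Q_{ji}-Q_{ji}|+|\bar S_j-S_j|\le nE_j .$$

Now $h_i(t)/B_i$ is a convex combination of 1 and the terms $\max_{s\ge t}\phi_{ji}(s)V_j(s)/B_j$. Each backward step therefore adds at most $\delta+\delta(D-1)N\le\delta DN$ to the normalized error. It follows that

$$|\bar V_i-V_i|\le\delta D^2NB_i\le\epsilon R/4.\tag{8}$$

*Step 2: the effect of rounding.* For $a,b\in[0,1]$ and $\lambda=e^\gamma\ge1$, write $a\sim_\gamma b$ if $a^\lambda\le b$ and $b^\lambda\le a$. On $(0,1)$ this says that $\ln\ln(1/a)$ and $\ln\ln(1/b)$ differ by at most $\gamma$. The parameters add when two such relations are chained.

The relation $\sim_\gamma$ is preserved by products and maxima. It is also preserved by subconvex combinations, including shrinking, because Jensen's inequality gives $(\sum_vc_va_v)^\lambda\le\sum_vc_va_v^\lambda$.

To check normalization, suppose that $\bar Q_{jk}\sim_\gamma\tilde Q_{jk}$ for all $n$ predecessors $k$ of $j$. By concavity,

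$$\sum_k\tilde Q_{jk}\le\sum_k\bar Q_{jk}^{1/\lambda}\le n^{1-1/\lambda}\bar S_j^{1/\lambda}\le n^{\lambda-1}\bar S_j^\lambda .$$

The last expression is at least 1, so $n\tilde S_j\le(n\bar S_j)^\lambda$. Together with $\bar Q_{ji}^\lambda\le\tilde Q_{ji}$, this gives $\bar\phi_{ji}^\lambda\le\tilde\phi_{ji}$. Exchanging the two runs gives $\bar\phi_{ji}\sim_\gamma\tilde\phi_{ji}$.

Thus only rounding increases the parameter, and each rounding adds at most $\eta$. Induction through the forward and backward passes gives

$$\tilde V_i(t)/B_i\ \sim_{2D\eta}\ \bar V_i(t)/B_i .$$

*Step 3: combining the two effects.* Call the larger of these two numbers $a$ and the smaller $b$. Here $\lambda=e^{2D\eta}$, so $\lambda-1\le\epsilon/(4\Lambda)$. If $a\le\delta$, then $B_i(a-b)\le\epsilon R/4$. Otherwise

$$a-b\le a(1-a^{\lambda-1})\le a(\lambda-1)\Lambda\le\epsilon a/4,$$

and so $a-b\le\epsilon b/3$. In both cases $|\tilde V_i-\bar V_i|\le\max\{\epsilon R/4,\ \epsilon\bar V_i/3\}$. By (8) we have $\bar V_i\le V_i+R/4$, and adding (8) to the last bound completes the proof. ∎

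## 7. WORST-CASE EVALUATION

We now ask whether a different rounding, or a different tolerance, could improve Theorem 1. Fix a graph, a weighted split and $\epsilon$. The following objects may depend on these three, but not on the durations, rewards or horizon.

- A *level scheme* consists of maps $\rho_j,\rho_j':[0,1]\to[0,1]$. It stores $\tilde P_j=\rho_j\circ P_j^\circ$ and $\tilde h_j=B_j\,\rho_j'(h_j^\circ/B_j)$. It is *accurate* if its error is at most $\epsilon R$ on all instances.
- A *tolerance rule* assigns to each method $j$ and each $p\in[0,1]$ a closed interval $I_j(p)\subseteq[0,1]$ containing $p$. It permits any $\tilde P_j$ with $\tilde P_j(t)\in I_j(P_j^\circ(t))$ for all $t$. It is *accurate* if every permitted run with an exact backward pass has error at most $\epsilon R$. It *uses $K$ segments* if, for every method and horizon, every nondecreasing function into $[0,1]$ has a permitted approximation with at most $K$ linear pieces.

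Our deterministic rounding is a level scheme. Both the uniform tolerance of [9] and the probability condition of Theorem 1 are tolerance rules.

We first prove a statement about summation with limited memory. Its proof adapts Wang's potential function for approximate counting [10]. We weight that potential by $y^{-2}$ so that it covers many scales at once.

**Lemma 3.** *Let $n\ge2$ and $L\ge1$ be integers, and let $\epsilon\le1/100$. A deterministic machine reads real numbers $y_1,\dots,y_n\ge0$. Its state after step $j$ depends only on $j$, its previous state and $y_j$, and takes at most $K$ values. Suppose that whenever two inputs reach the same final state, their sums $y',y''$ satisfy*

$$|e^{-my'}-e^{-my''}|\le4\epsilon\qquad\text{for }m=1,2,4,\dots,2^{L-1}.$$

*Then $K\ge(n-1)L/(130\epsilon)$.*

**Proof.** For $y\ge0$, consider the states reached after $j$ steps by inputs of sum at most $y$. Let $G_j(y)$ be the supremum of the sums of all inputs of length $j$ that reach one of these states. The function $G_j$ is nondecreasing, takes at most $K$ values, and satisfies $G_j(y)\ge y$. Appending the same number $a\ge0$ to two inputs shows that

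$$G_{j+1}(y+a)\ge G_j(y)+a.\tag{9}$$

On $J=[2^{-L},1]$ we have $G_n(y)\le(1+30\epsilon)y$. Otherwise, two inputs with sums $y'\le y$ and $y''>(1+30\epsilon)y$ share a final state. Choose an allowed $m$ with $u=my\in[1/2,1]$. Then

$$e^{-my'}-e^{-my''}\ge30\epsilon\,ue^{-2u}\ge30e^{-2}\epsilon>4\epsilon,$$

which contradicts the hypothesis. By (9), every $G_j$ is therefore finite on $J$.

Put $T=L\ln2$ and

$$\Psi_j=\int_J\frac{G_j(y)-y}{y^2}\,dy .$$

Then $\Psi_1\ge0$ and $\Psi_n\le30\epsilon T$.

Partition $J$ into at most $K$ intervals on which $G_j$ is constant. Inside an interval with endpoints $\alpha$ and $\alpha e^x$, inequality (9) gives $G_{j+1}(y)-G_j(y)\ge y-\alpha$. The contribution of this interval to $\Psi_{j+1}-\Psi_j$ is thus at least

$$\int_\alpha^{\alpha e^x}\frac{y-\alpha}{y^2}\,dy=x-1+e^{-x}=:f(x).$$

The numbers $x$ sum to $T$. The function $f$ is convex, with $f(0)=0$ and $f(x)\ge\min\{x,x^2\}/3$. Hence

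$$\Psi_{j+1}-\Psi_j\ge Kf(T/K)\ge\tfrac13\min\{T,\ T^2/K\}.$$

Summing over $j$ yields $(n-1)\min\{1,T/K\}\le90\epsilon<1$. The minimum must then be $T/K$, and so $K\ge(n-1)L\ln2/(90\epsilon)\ge(n-1)L/(130\epsilon)$. ∎

Let $G_{n,L}$ consist of a chain $c_1,\dots,c_n$ followed by a ladder with $L+1$ floors, where $c_n$ enables $a_1$ and $b_1$. This is a two-agent mission with $D=n+L+1$ and $N=2^L$.

**Theorem 4.** *Let $n\ge3$, $L\ge1$ and $\epsilon\le1/100$, and fix any weighted split on $G_{n,L}$.*

*(i) In every accurate level scheme, some $\rho_j$ takes at least $(n-1)L/(130\epsilon)$ values, and some $\rho_j'$ takes at least $(n-2)/(130\epsilon)$ values.*

*(ii) Every accurate tolerance rule that uses $K$ segments has $K\ge(n-1)L/(130\epsilon)$.*

*For $n>L$, these bounds are $\Omega(D\log N/\epsilon)$ for probabilities and $\Omega(D/\epsilon)$ for values.*

**Proof.** (i) Take all windows to be $[0,\Delta]$, with no waiting intervals. Method $c_j$ takes time 0 with probability $e^{-y_j}$ and otherwise overruns $\Delta$. The ladder methods take time 0. All functions are then constant in time. With $y=\sum_jy_j$, both methods on floor $q$ have probability $e^{-2^{q-1}y}$.

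The stored numbers $\tilde P_{c_1},\dots,\tilde P_{c_n}$ are the states of a machine as in Lemma 3, and they do not depend on the rewards. For any $1\le q\le L$, place a single reward 1 on $a_{q+1}$. One method on floor $q$ receives a weight $w\ge1/2$. Its exact opportunity cost is $we^{-2^{q-1}y}$, while its computed opportunity cost is determined by $\tilde P_{c_n}$.

By accuracy, two inputs with the same final state have exact costs within $2\epsilon$ of each other. As $w\ge1/2$, the hypothesis of Lemma 3 holds, and the first bound follows.

For the second bound, place a single reward 1 on $c_n$ and set $y_1=0$. Then $B_{c_j}=1$ for all $j$. The numbers $\tilde h_{c_{n-1}},\dots,\tilde h_{c_1}$ are the states of a machine that reads $y_n,\dots,y_2$. Its final state equals $\tilde V_{c_1}$, which is within $\epsilon$ of $e^{-y}$. Apply Lemma 3 with $n-1$ inputs and $L=1$.

(ii) Fix $j$. We claim that no $K+1$ of the intervals $I_j(p)$ are pairwise disjoint. Suppose that $I_j(p_0),\dots,I_j(p_K)$ are, where $p_0<\dots<p_K$, and that the gaps between them are at least $\mu>0$. Consider the staircase that holds each value $p_q$ for more than $1+1/\mu$ time units.

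A permitted linear piece covering one whole step and the first point of the next would have slope at least $\mu$. It would rise by more than 1, which is impossible. So each of these $K$ stretches contains a break between consecutive times, and these breaks are distinct. This forces $K+1$ pieces and proves the claim.

It follows that $K$ points meet all the intervals $I_j(p)$. To find them, take the infimum of the right endpoints, discard the intervals that contain it, and repeat. If an interval survived $K$ rounds, working backwards through the rounds would give $K+1$ pairwise disjoint intervals.

Let $\rho_j(p)$ be one of these $K$ points lying in $I_j(p)$, and let $\rho_j'$ be the identity. This is an accurate level scheme, so (i) applies. ∎

For fixed $\epsilon$ and $\beta$, and for $n>L$, Theorem 2 uses $O(L\sqrt{n\log n})$ probability levels on $G_{n,L}$, whereas every accurate level scheme needs $\Omega(Ln)$. Randomization therefore gives a strict asymptotic improvement over all deterministic level schemes. Theorem 4 does not cover procedures that adapt their levels to the durations, the rewards, or the whole function being compressed.

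## 8. CONCLUSIONS

A uniform tolerance lets the error of VFP grow exponentially with the depth of the mission plan. Under weighted splits, a logarithmic tolerance keeps this growth linear, with a number of levels that is worst-case optimal for deterministic level schemes. Randomized rounding lowers the number of probability levels further, and all four heuristics of [9] admit polynomial segment counts. We have not run experiments, and we do not know whether the counts in Theorems 2 and 3 are optimal.

Apart from [9], the closest work is that of Cohen, Shimony and Weiss [4], who prove additive error bounds for compressed distributions on task trees. They observe that discarded tails accumulate under products, which is the mechanism behind Section 2. Zhou, Wang and Reps [11] propagate error bounds through a richer set of operators, also on trees. Applying a tree analysis to (2) would require unfolding the graph into a tree with as many as $N$ leaves.

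Several of our tools have precedents. Geometrically spaced levels for monotone functions are the basis of the approximation schemes of Halman et al. [7]. A relative tolerance on $P_j$ itself, however, still fails on the ladder. The first-order bound in Lemma 1 and Step 2 of Theorem 3 follow the principle that order-preserving subhomogeneous maps are nonexpansive in Thompson's metric [8].

Martingale bounds for stochastic rounding are standard in numerical analysis [5]. They were extended to sum-product computations in [6], provided that the two operands of a product share no computed ancestor. VFP violates that condition when paths split and merge, and the second-order bound in Lemma 1 is what lets us dispense with it.
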